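# The Price of Not Knowing the Prediction Error in Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In tree search with predictions, we locate a hidden vertex by direction queries, helped by a predicted vertex at an unknown distance $d$ from it. Dinitz and Dong gave an algorithm using $O(k\log d)$ queries on trees of pathwidth $k$. We ask how much an algorithm must lose, on the same tree, against a searcher who is told a bound $d$ on the error. Let $h$ be that searcher's optimal cost. On paths, classical unbounded search uses $h+O(\log h)$ queries, so the loss is negligible. We show that on trees the best possible deterministic guarantee is
$$2h+\Theta\big(\sqrt{h\log h}\big).$$
Randomization removes the factor of two: the best possible expected guarantee is $h+\widetilde\Theta(\sqrt h)$. Both upper bounds hold for every tree, prediction and target, with no restriction on pathwidth or degree.

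## 1 Introduction

An algorithm with predictions is expected to adapt to the error of its prediction without being told that error. In a sorted array this adaptation is nearly free. A searcher who knows that the target is within distance $d$ of the prediction needs $\log d+O(1)$ queries. A searcher who does not know $d$ needs only $\log d+O(\log\log d)$ [BY76].

Dinitz and Dong [DD26a] extended the problem from arrays to trees.

**Definition 1.1 (Search on Trees).** The input is a tree $T$ and a predicted vertex $s$. A target vertex $t$ is hidden. A query at $v$ returns *here* if $v=t$, and otherwise returns the neighbor of $v$ closest to $t$. The search ends when $t$ is queried.

They achieved $O(k\log \mathrm{dist}(s,t))$ queries on trees of pathwidth $k$, and constructed trees on which this is tight. That lower bound applies equally to a searcher who knows an upper bound on the error. It measures how hard the neighborhood of $s$ is to search, and leaves the cost of adaptation open. To isolate this cost, we use the following benchmarks. Write $Q_A(t)$ for the number of queries that a strategy $A$ makes on target $t$.

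**Definition 1.2 (Known-error complexity).** For fixed $T$ and $s$, let
$$D(d)=\min_{A\text{ deterministic}}\ \max_{\mathrm{dist}(s,t)\le d}Q_A(t),\qquad R(d)=\min_{\mathcal A\text{ randomized}}\ \max_{\mathrm{dist}(s,t)\le d}\mathbb E\,Q_{\mathcal A}(t).$$

Thus $D(d)$ is the treedepth of the ball of radius $d$ around $s$, and $R(d)\le D(d)$.

Can one strategy match these benchmarks for all $d$ at once? The standard doubling trick, with query budgets $1,2,4,\dots$, gives $4D(d)$. Can the factor be brought down to $1$, as on paths? Does randomization matter?

### 1.1 Our Results

We show that the optimal asymptotic factor is exactly $2$ for deterministic algorithms and exactly $1$ for randomized algorithms.

#### 1.1.1 Deterministic upper bound

**Theorem 1.3.** For every $T$ and $s$ there is a deterministic strategy that finds each target $t$ within $2h+O(\sqrt{h\log 2h})$ queries, where $h=\lceil R(\mathrm{dist}(s,t))\rceil$.

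The benchmark here is randomized, so one factor of two pays both for not knowing the error and for not using randomness. The algorithm treats the optimal strategies for different radii as experts, and queries a weighted centroid of their proposals.

#### 1.1.2 Randomized upper bound

**Theorem 1.4.** For every $T$ and $s$ there is a randomized strategy that always finds the target, and that uses $h+O(\sqrt h\,\log^{3/2}2h)$ queries in expectation on each target $t$, where $h=\lceil R(\mathrm{dist}(s,t))\rceil$.

So if any algorithm has a nondecreasing guarantee $f(\mathrm{dist}(s,t))$ on a given tree, this one has guarantee $f+o(f)$ there. In particular, both theorems recover the pathwidth bound of [DD26a].

The difficulty is that following one expert does not reveal how well the others would have done. We obtain this feedback by occasionally locating the target within the search tree of Theorem 1.3. Each such check costs logarithmically many queries.

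**Robustness.** Centroid search gives $R(d)\le\log|V(T)|+1$ for all $d$, so both algorithms are automatically robust.

**Running time.** The theorems concern query complexity. If we use optimal deterministic strategies as experts, the same proofs give both bounds with $h=D(\mathrm{dist}(s,t))$. Those strategies are computable in linear time [Sch89, OP06], and both algorithms then use polynomially many arithmetic operations.

#### 1.1.3 Lower bound

The lower bounds hold even against the weaker benchmark $D$.

**Theorem 1.5.** There is a constant $c>0$ such that for every $h_0$ there are a tree $T$ and a prediction $s$ with the following properties, where $h$ denotes $D(\mathrm{dist}(s,t))$.

1. Every deterministic strategy has a target $t$ with $h\ge h_0$ on which it makes at least $2h+c\sqrt{h\log h}$ queries.
2. Every randomized strategy has a target $t$ with $h\ge h_0$ on which it makes at least $h+c\sqrt{h\log h}$ queries in expectation.

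Hence both terms of Theorem 1.3 are optimal. In Theorem 1.4 the first term is optimal, and a factor of $\log h$ remains open in the second.

The proof, in Appendix A, encodes a guessing game in a binomial tree. Vertices are sequences of signs, and a searcher pays about one query per wrongly guessed sign. One of "always guess $+$" and "always guess $-$" pays for at most half of the signs, while any fixed deterministic strategy can be made to pay for all of them. We chain such trees together so that searchers who know different radii should make opposite guesses.

### 1.2 Related Work

**Algorithms with predictions.** The closest work is [DD26a]. It was extended to distributional predictions, with bounds tight up to constant factors, in [DD26b]. Our checking step resembles the boundary compression used there. Dong [Don26] determined the leading constants for distributional predictions on paths.

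**Search in trees.** Weighted centroid search is a 2-approximation for a known target distribution [BGKK23]. Golinsky's rounding converts a fractional search tree into a deterministic one while at most doubling each depth [SKZ25, Property 3]. Lemma 2.2 is a special case of that result, and Algorithm 1 is a multi-expert version of it. Dynamic binary search trees can be combined with constant-factor loss [DILÖ13], but that result concerns sequences of searches, whereas we must learn within one search.

**Expert advice.** We borrow the weighted majority principle [LW94], the Prod update with a separate learning rate for each expert [GSE14], and following the perturbed leader [KV05]. The deterministic factor-two obstruction given by two constant experts is classical in bit prediction. The work in our lower bound lies in realizing it with nested balls in a single tree.

## 2 Preliminaries and Notation

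We write $\log$ for $\log_2$ and identify a subtree with its vertex set. The *feasible subtree* consists of the vertices consistent with all answers so far. A *centroid* of a vertex-weighted tree is a vertex whose deletion leaves components of at most half the total weight. One always exists.

A query outside a subtree $S$ has the same answer for all targets in $S$. In particular, queries outside the feasible subtree can be skipped. A deterministic strategy $A$ is therefore a *search tree*: its root is the first query, and below the root is a search tree for each remaining component. The depth of $t$ is $Q_A(t)$, where the root has depth $1$. Every vertex counts as its own ancestor and descendant. A randomized strategy is a distribution over search trees.

All targets in a subtree $S$ produce the same answers until $A$ first queries a vertex of $S$. Call that vertex $\mathrm{top}_A(S)$, and let $L_A(S)$ be its depth. It is an ancestor of every vertex of $S$, which gives the following.

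**Fact 2.1.** If $t\in S'\subseteq S$ are subtrees, then
$$L_A(S)+\mathbf 1[\mathrm{top}_A(S)\notin S']\ \le\ L_A(S')\ \le\ Q_A(t).$$

**Lemma 2.2 (Golinsky; see [SKZ25]).** For every randomized strategy $\mathcal A$ there is a deterministic strategy $A'$ with $Q_{A'}(t)\le 2\,\mathbb E\,Q_{\mathcal A}(t)-1$ for all $t$.

*Proof.* In the feasible subtree $S$, query a centroid for the distribution of $\mathrm{top}_{\mathcal A}(S)$. By Fact 2.1, each unsuccessful query raises $\mathbb E\,L_{\mathcal A}(S)$ by at least $1/2$. This quantity starts at $1$ and never exceeds $\mathbb E\,Q_{\mathcal A}(t)$. ∎

## 3 Main Algorithms and Analysis

### 3.1 The Algorithms

Let $J=\lceil\max_d R(d)\rceil$. For $1\le j\le J$, the targets with $R(\mathrm{dist}(s,t))\le j$ form a ball around $s$. Fix a randomized strategy $\mathcal A_j$, called *expert $j$*, whose expected cost on each of these targets is at most $j$. For $j\ge0$ let $\pi_j=1/((j+1)(j+2))$, so that $\sum_j\pi_j\le1$. Both algorithms stop as soon as a query returns *here*.

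**Algorithm 1 (Expert Centroid Search).** Set $S=T$. For $1\le j\le J$, set $w_j=\pi_j$ and $\varepsilon_j=\min\{1/2,\sqrt{\ln(2j)/j}\}$. Repeat:

1. Give each $v\in S$ the weight $\sum_j\varepsilon_jw_j\Pr[\mathrm{top}_{\mathcal A_j}(S)=v]$, and query a centroid of $S$.
2. Let $S'$ be the new feasible subtree, and let $\ell_j=\Pr[\mathrm{top}_{\mathcal A_j}(S)\notin S']$.
3. Set $w_j\leftarrow w_j(1+\varepsilon_j(1-2\ell_j))$ for all $j$, and set $S\leftarrow S'$.

Let $G$ be the search tree of Algorithm 1. A *cell of level $i$* is the set of $G$-descendants of a vertex of depth $i$ in $G$. Cells are subtrees of $T$. Those containing $t$ form a chain $T=S_1\supset\dots\supset S_q$, where $q=Q_G(t)$. The second algorithm moves down this chain, possibly many levels at a time.

**Algorithm 2 (Guided Perturbed Leader).** Set $A_0=G$, draw $A_j\sim\mathcal A_j$ for $1\le j\le J$, and set $S=T$. Run epochs $H=1,2,4,\dots$.

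Epoch $H$ begins with $S=S_H$. Let $\Gamma=\lceil\sqrt{H\ln 2H}\rceil$, and draw fresh independent exponential variables $Z_0,\dots,Z_J$ of mean $\Gamma$. The *score* of $j$ at a cell $S$ is
$$x_j(S)=L_{A_j}(S)-L_{A_j}(S_H)+\Gamma\ln(1/\pi_j)-Z_j.$$
While the level of $S$ is less than $2H$, perform the following *block*.

1. Let the *leader* $j$ be the index of smallest score. Let $g$ be the gap between the two smallest scores, capped at $\Gamma$, and let $K=\lfloor g\rfloor$.
2. Run $A_j$ from its root, skipping queries outside $S$, until it has made $K$ queries.
3. Let $Y$ consist of the $G$-ancestors, at depths $H,\dots,2H-1$, of these $K$ vertices and of $\mathrm{top}_G(S)$. While the feasible subtree meets $Y$, query a centroid of it, with weight $1$ on $Y$ and $0$ elsewhere.
4. Replace $S$ by the deepest cell of level at most $2H$ that contains the feasible subtree.

### 3.2 Analysis

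Fix a target $t$, and let $h=\lceil R(\mathrm{dist}(s,t))\rceil$. The only property of the experts that we use is $\mathbb E\,Q_{\mathcal A_h}(t)\le h$.

#### 3.2.1 Correctness

Every unsuccessful query of Algorithm 1 shrinks the feasible subtree, so it finds $t$. The next lemma shows that Algorithm 2 always advances along the chain, so it also finds $t$.

**Lemma 3.1.** A block makes $K+O(\log 2H)$ queries. If it starts at $S_i$ and does not find $t$, it ends at some $S_{i'}$ with $i'>i$. If also $i'<2H$, then
$$\min_j x_j(S_{i'})\ge\min_j x_j(S_i)+K.$$

*Proof.* We have $|Y|\le(\Gamma+1)H$. Each query in step 3 at least halves the number of feasible vertices of $Y$, which gives the query bound.

Clearly $i'\ge i$, and there is nothing more to prove if $i'=2H$. Otherwise let $y=\mathrm{top}_G(S_{i'})$. This vertex is feasible, since otherwise the feasible subtree would lie in a cell of level $i'+1$. Hence $y\notin Y$. As $y$ is a $G$-ancestor of all of $S_{i'}$, this cell contains neither $\mathrm{top}_G(S_i)$ nor any vertex queried in step 2. In particular, $i'>i$.

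Let $j$ be the leader. Step 2 queried the first $K$ of the $A_j$-ancestors of $t$ that lie in $S_i$. The vertex $\mathrm{top}_{A_j}(S_{i'})$ is such an ancestor, and it is not among the first $K$. So the leader's score rises by at least $K$. Every other score already exceeded the minimum by at least $K$, and scores never decrease. ∎

#### 3.2.2 Query Complexity

**Lemma 3.2.** Algorithm 1 makes $2h+O(\sqrt{h\log 2h})$ queries.

*Proof.* The centroid property gives
$$\sum_j\varepsilon_jw_j(1-\ell_j)\le\tfrac12\sum_j\varepsilon_jw_j.$$
Equivalently, $\sum_j\varepsilon_jw_j(1-2\ell_j)\le0$. Thus $\sum_jw_j$ never increases, and $w_h\le1$ throughout.

Suppose there are $r$ unsuccessful queries. By Fact 2.1, the values of $\ell_h$ over these queries sum to at most $h$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$0\ge\ln w_h\ge\ln\pi_h+\varepsilon_h(r-2h)-\varepsilon_h^2r.$$
Therefore
$$r\le(1+2\varepsilon_h)\left(2h+\frac{\ln(1/\pi_h)}{\varepsilon_h}\right)=2h+O\big(\sqrt{h\log 2h}\big).\qquad∎$$

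**Lemma 3.3.** Condition on $A_1,\dots,A_J$. Consider an epoch $H\le q$, and let $n=\min\{2H,q\}$. The expected number of queries in this epoch is at most
$$L_{A_h}(S_n)-L_{A_h}(S_H)+\Gamma\ln(1/\pi_h)+O\big(\sqrt H\log^{3/2}2H\big).$$

*Proof.* The chain of cells does not depend on the perturbations, so we may define the scores whether or not the epoch is reached. Interpolate the values $x_j(S_i)$ linearly to obtain nondecreasing functions $x_j(u)$ on $[H,n]$. Let $F(u)$ be their minimum, and let $g(u)$ be the gap between the two smallest, capped at $\Gamma$. The second smallest score is nondecreasing, so $g'\ge-F'$ almost everywhere.

*Queries in step 2.* Put $\Phi=\mathbb E[F(n)-F(H)]$. For $y\ge0$, a union bound gives
$$\Pr[F(H)<-y]\le\sum_j\pi_je^{-y/\Gamma}\le e^{-y/\Gamma}.$$
Hence $\mathbb E F(H)\ge-\Gamma$. Since $F(n)\le x_j(n)$ and $\mathbb EZ_j=\Gamma$, every $j$ satisfies
$$\Phi\le L_{A_j}(S_n)-L_{A_j}(S_H)+\Gamma\ln(1/\pi_j).\tag{1}$$
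Taking $j=0$ shows that $\Phi=O(H)$.

By Lemma 3.1, the values of $K$ in all blocks but the last sum to at most $F(n)-F(H)$. The last block has $K\le\Gamma$. So step 2 contributes at most $\Phi+\Gamma$ queries in expectation.

*Number of blocks.* Fix $u$ and $j$, and condition on all perturbations except $Z_j$. Then $j$ leads at $u$ exactly when $Z_j$ exceeds some threshold, and its lead is the excess. By memorylessness, conditional on the identity of the leader, $g(u)$ stochastically dominates $\min\{Z,\Gamma\}$, where $Z$ is exponential of mean $\Gamma$.

In particular, $\Pr[g(i)<1]\le1/\Gamma$. Blocks start at distinct levels, so the expected number with $K=0$ is at most $H/\Gamma$.

The slope $F'(u)$ is determined by the identity of the leader. The same observation therefore gives
$$\mathbb E\int_H^n\frac{F'}{1+g}\ \le\ \Phi\cdot\mathbb E\frac1{1+\min\{Z,\Gamma\}}\ \le\ \Phi\,\frac{1+\ln(1+\Gamma)}{\Gamma}.\tag{2}$$

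To count the blocks with $K\ge1$, define
$$\Psi(u)=\ln(1+g(u))+2\int_H^u\frac{F'}{1+g}.$$
Because $F'\ge0$ and $g'\ge-F'$, we have
$$\Psi'\ge\frac{\max\{g',F'\}}{1+g}\ge0.$$

Consider a block from level $i$ to level $i'$ that has $K\ge1$ and is not last. If $1+g$ reaches $2(1+g(i))$ somewhere in $[i,i']$, then $\Psi$ rises by at least $\ln2$. Otherwise $1+g\le2(K+2)\le6K$ throughout. Since $F$ rises by at least $K$, the potential $\Psi$ then rises by at least $1/6$.

There are thus at most $6(\Psi(n)-\Psi(H))$ such blocks. By (2), the expected total number of blocks is at most
$$1+\frac H\Gamma+6\ln(1+\Gamma)+12\,\Phi\,\frac{1+\ln(1+\Gamma)}\Gamma=O\big(\sqrt{H\log 2H}\big).$$
Each block spends $O(\log2H)$ queries in step 3. Adding $\Phi+\Gamma$ and applying (1) with $j=h$ proves the lemma. ∎

#### 3.2.3 Proof of the Main Upper Bounds

*Proof of Theorems 1.3 and 1.4.* Lemma 3.2 proves Theorem 1.3. It also shows that $q=O(h)$.

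Only epochs $H\le q$ can occur. Sum Lemma 3.3 over these epochs. The terms involving $L_{A_h}$ telescope to at most $Q_{A_h}(t)$. Since $H$ ranges over powers of two and $\ln(1/\pi_h)=O(\log 2h)$, the other terms sum to $O(\sqrt h\log^{3/2}2h)$. Taking the expectation over $A_h$ proves Theorem 1.4. ∎

## A Lower Bounds

The hard tree has two parts. An opening gadget gives some known-error searchers a small head start. Each later gadget forces a deterministic algorithm either to miss its guarantee for the current radius or to let that head start roughly double.

### A.1 Binomial Trees and Guessing

A *word* is a finite sequence of signs $\pm1$. For a nonempty word $u$, let $\langle u\rangle$ be the infinite sequence obtained by repeating its last letter forever. Let $\mathcal B$ be the graph on these sequences with one edge between $\langle u+\rangle$ and $\langle u-\rangle$ for every word $u$, including the empty word.

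This graph is a tree, the infinite binomial tree. Its root is $\langle+\rangle$, which is the parent of $\langle-\rangle$. The parent of any nonconstant sequence is obtained by flipping its final constant run. Hence $\langle u\rangle$ is at distance at most $|u|$ from the root.

For nonempty $u$, the sequences beginning with $u$ form a subtree, and every edge leaving this subtree is incident to $\langle u\rangle$. This has two consequences.

- **(B1)** A query at $\langle u\rangle$ reveals whether the target begins with $u$.
- **(B2)** Suppose the target begins with a possibly empty word $u$, and let $b$ be a sign. A query at $\langle ub\rangle$ either finds the target or reveals it through the first letter after $u$ that differs from $b$.

For (B2), write $\bar b=-b$. If the target begins with $ub^r\bar b$, the answer is $\langle ub^r\bar b\rangle$, which determines $r\ge0$.

A *code* is a finite set $W$ of nonempty words such that every infinite sign sequence has exactly one prefix in $W$. Its *gadget* $\mathcal B(W)$ is the subgraph induced by $\{\langle w\rangle:w\in W\}$. For a prefix $u$ of a code word, put
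$$V_u=\{\langle w\rangle:w\in W,\ w\text{ begins with }u\}.$$
If $u$ is nonempty, then $\langle u\rangle\in V_u$. If $u\notin W$, then $V_u$ is the disjoint union of $V_{u+}$ and $V_{u-}$, which are joined by an edge. By induction each $V_u$, including the whole gadget, is a subtree. We root the gadget at $\langle+\rangle$. When searching a gadget we may use queries anywhere in $\mathcal B$, since those outside the gadget have known answers.

A *guesser* predicts each letter from the preceding ones. It pays $1$ for every wrong guess. It also pays $1$ whenever it changes its guess immediately after a correct guess. Its *gain* on a word is the length of the word minus twice its payment.

**Lemma A.1.** Suppose the target is known to begin with $u$. Every guesser yields a query procedure with the following property. If the target begins with $uv$ and the guesser pays $p$ on the letters of $v$, then $uv$ is known after at most $p+1$ queries. In particular, if the guesser pays $p$ on $w\in W$, the procedure finds $\langle w\rangle$ in $\mathcal B(W)$ within $p+2$ queries.

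*Proof.* Cut $v$ after each wrong guess and before each paid change. This gives at most $p+1$ segments. Within a segment the guess is a constant $b$, and all letters except possibly the last equal $b$. By (B2), one query reveals the segment. Once a code word $w$ is known, one more query finds $\langle w\rangle$. ∎

### A.2 The Opening Gadget

Fix an integer $N\ge4$ and a sufficiently large absolute integer constant $C$. Set
$$\Delta=2^N,\qquad\delta=N\Delta/16,\qquad M=1003\Delta,\qquad\beta=C\delta,\qquad f(w)=\lfloor|w|/2\rfloor-2\delta.$$

**Lemma A.2.** There are a code $W_0$, with words of length at most $M\beta$, and deterministic strategies $E_1,\dots,E_M$ for $\mathcal B(W_0)$ such that for every $w\in W_0$:

1. some strategy $E_{e(w)}$ finds $\langle w\rangle$ within $f(w)$ queries;
2. every strategy $E_e$ finds $\langle w\rangle$ within $f(w)+\beta$ queries.

*Proof.* We view a word as a walk. Three families of strategies will handle walks that travel far, walks that oscillate, and walks that stay almost still.

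Maintain a position $z$ and a marker $m$, both initially $0$. Each letter is added to $z$. After a minus, set $m\leftarrow\max\{m,z\}$. After a plus, set $m\leftarrow\min\{m,z\}$. When $|z|=\Delta$, the current *round* ends and both variables are reset to $0$. Resets do not count as marker moves.

The first two families are guessers, converted to strategies by Lemma A.1.

- There are $\Delta$ *pattern guessers*, one for each $(b_1,\dots,b_N)\in\{\pm\}^N$. This guesser predicts $b_r$ throughout round $r$.
- There are $2\Delta$ *threshold guessers*, one for each integer $-\Delta\le\theta<\Delta$. This guesser predicts $+$ exactly when $m\le\theta$.

Divide the letters into *windows* of length $17$, and the windows into *periods* of $P=8N\Delta$ windows. Define $W_0$ by ending a word as soon as one of these guessers has gain $N\Delta/2$, or $500\Delta$ periods are complete. Word lengths are $O(N\Delta^2)$, and hence at most $M\beta$ for large $C$. A gain rises by at most $1$ per letter, so all gains on code words are at most $N\Delta/2$.

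*Pattern guessers.* After $N$ rounds, one pattern guesser would have gain at least $N\Delta-2N\ge N\Delta/2$. So a code word meets at most $N$ rounds. Its prefix sums therefore lie in $[-N\Delta,N\Delta]$, and every pattern guesser has gain at least $-N(\Delta+2)$.

*Threshold guessers.* Fix $\theta$. Let $b$ be the current guess, $\gamma$ the current gain, and $y=z-\theta-\frac12$. Within a round, a switch from $+$ to $-$ follows a minus and occurs at $y\ge\frac12$. A switch from $-$ to $+$ follows a plus and occurs at $y\le-\frac12$. Both kinds follow wrong guesses, so they are free.

Reading a letter leaves $\gamma-by$ unchanged, and each switch raises it by at least $1$. We have $|y|\le\Delta$ at the start of a round and $|y|\le2\Delta$ throughout. A change of guess between rounds lowers the gain by at most $2$. So on every code word,
$$\gamma\ge(\text{number of switches within rounds})-4N\Delta.$$
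Thus each threshold guesser has gain at least $-4N\Delta$ and makes at most $4.5N\Delta$ such switches. A marker move of length $r$ switches $r$ threshold guessers. The total marker movement $V$ is therefore at most $9N\Delta^2$.

*Most windows are calm.* Call the time just after a letter *bad* if that letter ends a round, moves the marker, or leaves $|z-m|\ge2$. There are at most $N+V$ times of the first two kinds.

For the third kind, consider a maximal run of $r$ times with $z-m\ge2$. All its letters are pluses that leave the marker fixed. So $z-m$ takes the values $2,\dots,r+1$, and $r\le2\Delta$. Unless the run is cut off by the end of the round or word, the next letter is a minus that moves the marker by $r$. Runs with $z-m\le-2$ are symmetric, and at most one run per round is cut off. The number of bad times is thus at most
$$N+2V+2N\Delta\le20N\Delta^2.$$

A window is *calm* if none of its 18 times, including its starting time, is bad. At most $40N\Delta^2$ windows are not calm. In a calm window $m$ is constant and $|z-m|\le1$. If $z=m$ at its start, its first 16 letters therefore split into pairs $+-$ or $-+$. Otherwise its last 16 letters do.

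*Reading calm windows quickly.* For each sign $b$ we define a procedure that reads one window, given the preceding letters. It computes $z$ and $m$, and assumes that the appropriate 16 letters are paired. It reads the one remaining letter, first or last as appropriate, with one query.

The paired letters are read in four groups of four. With assumed prefix $u$, the procedure queries $\langle ub\bar b\rangle$. If the first pair is $b\bar b$, then (B1) and (B2) show that this query also reveals the next occurrence of $b$, which determines the second pair. Otherwise the first pair is $\bar bb$, and one more query determines the second pair.

After four groups, the procedure verifies the assumed prefix with one query, using (B1). If this fails, or an earlier answer contradicts the assumption, it reads the 16 letters one at a time.

Any window costs at most $8+1+16+1=26$ queries. On a calm window, each group costs one query for one choice of $b$ and two for the other. So the average cost of a calm window over the two choices is at most $4\cdot\frac32+2=8$.

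*The third family.* For each period and each sign $b$, take the strategy that uses this procedure during that period and the constant guesser $+$ elsewhere. It stops reading once it knows a code word $w$, and queries $\langle w\rangle$. These $1000\Delta$ strategies bring the total to $M$.

On any stretch of letters, the constant guesser pays half of (length minus sum). By the bound on prefix sums and Lemma A.1, the queries outside the chosen period number at most half the number of letters there, plus $\frac32N\Delta+3$. The chosen period costs at most $26P$. Together with the lower bounds on gains above, this shows that all $M$ strategies use $|w|/2+O(N\Delta)$ queries. This proves part 2 for large $C$.

For part 1, suppose first that some guesser has gain $N\Delta/2$ on $w$. Its strategy uses at most $|w|/2-4\delta+2\le f(w)$ queries.

Otherwise $w$ has $500\Delta$ complete periods. One of them has at most $40N\Delta^2/(500\Delta)=P/100$ windows that are not calm. For one choice of $b$, this period costs at most
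$$8P+\frac{18P}{100}\le\frac{17P}2-2N\Delta.$$
The corresponding strategy uses at most $|w|/2-N\Delta/2+3\le f(w)$ queries. ∎

### A.3 Hard Instance Construction

Let $a=2M\beta$. The *opening gadget* is $\mathcal B(W_0)$. It has *index* $0$, and its root is the prediction $s$.

Every other gadget has a *level* $i\ge1$, an *index* $j$, a *budget* $x$ and a *length* $\lambda$. Its code ends a word as soon as the word has $x$ minuses or $\lambda$ letters. These gadgets are attached recursively.

- Below each vertex $\langle w\rangle$ of the opening gadget, place a level-1 gadget with
$$j=M+e(w),\qquad x=j\beta-f(w),\qquad\lambda=2j\beta+\delta-|w|.$$
- In a gadget with parameters $(i,j,x,\lambda)$, attach nothing at code words of length $\lambda$. Any shorter code word has $x$ minuses and some number $y$ of pluses. Below its vertex, place a gadget of level $i+1$ with
$$j'=j+2M,\qquad x'=x+a-y,\qquad\lambda'=\lambda-x-y+2a+\delta.$$

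Let $\tau$ be the total length of the code words leading to a gadget. By induction,
$$\tau+\lambda=2j\beta+i\delta\qquad\text{and}\qquad j\beta\le ia.\tag{3}$$

**Lemma A.3 (Size of the construction).** Every gadget after the opening has $x\ge1$ and $1\le\lambda\le x+a$. There are $O(N)$ levels.

*Proof.* Let $\sigma=2x-\lambda$. We prove the stated inequalities together with $\sigma\ge(2^i+1)\delta$.

At level 1, we have $f(w)\ge1$ by Lemma A.2, and $|w|\le M\beta<j\beta\le a$. Hence $1\le x\le a$ and $\lambda\ge1$. Also $\sigma=|w|-2f(w)-\delta\ge3\delta$, and $\lambda-x=x-\sigma\le a$.

For a child gadget, $x+y<\lambda$ implies $x-y>\sigma>0$. Hence $x'$ and $\lambda'$ are positive. Moreover,
$$\sigma'=\sigma+x-y-\delta>2\sigma-\delta\ge(2^{i+1}+1)\delta,$$
$$\lambda'-x'=a+\delta-\sigma\le a-2^i\delta.$$
This completes the induction. A gadget has children only if its length exceeds its budget. So there are at most $\log(a/\delta)+2=O(N)$ levels. ∎

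By (3), we can choose an integer $\Lambda=O(Na)$ larger than every code word length. Join the root of each gadget to its attachment vertex by a path. Choose the path lengths so that a gadget of index $j$ has its root at distance exactly $j\Lambda$ from $s$. All its vertices then lie at distances in $[j\Lambda,(j+1)\Lambda)$, and each path has length between $1$ and $2M\Lambda$. This defines $T$.

We first bound the cost of a searcher who knows the error.

**Lemma A.4 (Known error).** For every integer $j^*>M$,
$$D\big((j^*+1)\Lambda-1\big)\le j^*\beta+O(N).$$

*Proof.* Search the gadgets from the top down. In each one, find and query the vertex closest to the target. Answers at all other vertices of the gadget are the same as if this vertex were the target, so the strategies above apply.

If that vertex is not the target, query the far end of the path attached to it. The answer either finds the target, sends us into the next gadget, or confines the target to the path. In the last case, binary search finishes in $O(N)$ queries. We never enter a gadget of index greater than $j^*$.

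In the opening gadget, use $E_e$ with $e\equiv j^*\pmod M$. In a later gadget of index $j$, use the constant guesser $-$ if $j+2M\le j^*$, and the constant guesser $+$ otherwise.

Let the *charge* be the number $q_0$ of opening queries plus the guessers' payments. By Lemmas A.1 and A.3, the total number of queries exceeds the charge by $O(N)$. It remains to show that the charge is at most $j^*\beta$.

Let $w$ be the opening word. First, $q_0\le f(w)+\beta\le j^*\beta$. Next, we claim that
$$q_0-f(w)\le(j^*-j)\beta\qquad\text{whenever } j\le j^*\text{ and } j\equiv e(w)\pmod M.\tag{4}$$
If $j=j^*$, then $e=e(w)$ and part 1 of Lemma A.2 applies. If $j<j^*$, part 2 applies.

Suppose we enter a gadget with index $j$ and budget $x$. Then $j\equiv e(w)\pmod M$. In each earlier gadget after the opening we guessed $-$, and so paid the number of pluses. By the recurrence for $x$, the charge on entry is
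$$q_0-f(w)+j\beta-x.$$

If $j+2M>j^*$, then (4) bounds this by $j^*\beta-x$. We guess $+$ and pay at most $x$ more.

If $j+2M\le j^*$, then (4), applied to $j+2M$, bounds it by $j^*\beta-a-x$. We pay at most $\lambda\le x+a$ more. In both cases the charge stays at most $j^*\beta$. ∎

In contrast, a single deterministic strategy can be made to pay for every letter. This is the standard argument for the treedepth of a binomial tree.

**Lemma A.5 (Unknown error).** For every deterministic strategy $A$ on $T$, there is a vertex $t$, in a gadget of some level $i\ge1$ and index $j$, with $Q_A(t)>2j\beta+i\delta$. Moreover, $D(\Lambda)\ge4\delta$.

*Proof.* Within a gadget, let $U_u$ consist of $V_u$ and everything attached below its vertices. This is a subtree of $T$. Start in the opening gadget with $u$ empty.

If $u$ is not a code word, one of the disjoint subtrees $U_{u+}$ and $U_{u-}$ avoids $\mathrm{top}_A(U_u)$. Move to it. By Fact 2.1, $L_A$ rises by at least $1$. If $u$ is a code word with a gadget below it, move to the empty prefix of that gadget. This does not decrease $L_A$.

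The process ends at a single vertex $t$, whose code word has the full length $\lambda$ of its gadget. Thus $Q_A(t)\ge1+\tau+\lambda$, and (3) gives the first claim.

Applying the same argument to the sets $V_u$ in the opening gadget gives a word $w\in W_0$ with $Q_A(\langle w\rangle)>|w|$. Since $f(w)\ge1$, we have $|w|\ge4\delta$. This vertex is within distance $\Lambda$ of $s$, which gives the second claim. ∎

### A.4 Proof of the Main Lower Bound

*Proof of Theorem 1.5.* Take $N$ sufficiently large, and in particular with $4\delta\ge h_0$. Given a deterministic strategy $A$, let $t,i,j$ be as in Lemma A.5, and put $h=D(\mathrm{dist}(s,t))$.

We have $j>M$ and $\Lambda\le\mathrm{dist}(s,t)<(j+1)\Lambda$. So Lemmas A.4 and A.5 give
$$h_0\le h\le j\beta+O(N).$$
Since $\delta=N2^N/16$, for large $N$ this implies
$$Q_A(t)>2h+i\delta-O(N)\ge2h+i\delta/2.$$

By (3), $h=O(ia)=O(iN\Delta^2)$. As $i=O(N)$, we also have $\log h=O(N)$. Therefore
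$$\sqrt{h\log h}=O\big(\sqrt i\,N\Delta\big)=O(i\delta).$$
Hence $Q_A(t)\ge2h+2c\sqrt{h\log h}$ for an absolute constant $c>0$, which proves part 1.

Given a randomized strategy $\mathcal A$, apply this bound to the deterministic strategy $A'$ of Lemma 2.2. The resulting target satisfies $h\ge h_0$ and
$$\mathbb E\,Q_{\mathcal A}(t)\ge\tfrac12Q_{A'}(t)\ge h+c\sqrt{h\log h},$$
which proves part 2. ∎
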